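\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Db}{\overline{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Sustaining Data Exchange in Interactive State Estimation without Monitoring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two agents that estimate their states from coupled Gaussian measurements gain fidelity from the data they receive and lose privacy through the data they send. Belmega, Sankar and Poor showed that repetition sustains a constant sharing agreement if each discount factor exceeds the agent's ratio of leakage cost to fidelity gain, provided that past sharing policies are perfectly observed. We remove this proviso. In our game the agents may send arbitrary messages, including fabricated ones, and they never observe policies, states or payoffs. They also exchange one unverifiable bit per block, which is not charged as leakage. Under the same condition on the discount factors, and for long enough blocks of $n$ samples, we construct an exact equilibrium that meets the agreement up to an expected error $O(\sqrt{\log n/n})$. For weakly coupled agents we characterize all sustainable agreements, constant or not. We show that monitoring has no asymptotic value for such agents, and we find the exact threshold on the product of the discount factors for any exchange to occur. Finally, if a period can be split into $K$ separately scored blocks, the threshold on a common discount factor for a constant agreement falls from $r$ to exactly $r^K$.
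\end{abstract}

\section{Introduction}

Neighbouring operators of an electric power network measure physically coupled quantities, so each can improve the other's state estimate. They are also competitors, and a measurement that helps the receiver reveals something about the sender. Sankar et al.\ \cite{SKTP} called this conflict \emph{competitive privacy}. For two agents with Gaussian states, they determined the tradeoff between distortion (mean-squared error) and leakage (mutual information).

Belmega, Sankar and Poor \cite{BSP} asked which points of this tradeoff selfish agents can reach without payments or a central controller. Their main result, recalled as Theorem~\ref{th:BSP} below, is that sufficiently patient agents keep an agreement under the threat of permanent silence. The threat requires each agent to know which distortion the other has delivered. The conclusion of \cite{BSP} singles out this assumption and leaves the signalling it requires to future work. The assumption is strong. An agent does not know its own state, so it cannot measure its own estimation error. The sender can also replace its data by a simulated sequence with the same distribution, at no cost in privacy.

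Related work does not settle the question. Ntemos et al.\ \cite{NPK} sustain sharing between two agents tracking a Markov chain, and they list the exclusion of lying among the assumptions still to be removed. Xu et al.\ \cite{XSS} assume a public signal about each agent's action. Rosenberg et al.\ \cite{RSV} allow misreporting, but their states are drawn once, there is no leakage cost, and their main theorem concerns discount factors tending to one. Peer prediction \cite{MRZ} and mechanisms for collaborative estimation \cite{CZK} deter fabrication, but need a centre that pays the agents or redistributes their data.

This paper studies the game of \cite{BSP} when the action of an agent is an arbitrary, unobserved encoder. The only addition is a one-bit announcement before each block of samples. The results are as follows.
\begin{enumerate}
\item Every agreement, constant or time-varying, that meets the incentive constraints of perfect monitoring with a uniform margin is approximated by an exact equilibrium without monitoring, once the blocks are long (Theorem~\ref{th:main}). In particular, the bound of \cite{BSP} on the discount factors remains sufficient (Corollary~\ref{cor:BSP}).
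\item Under a weak coupling condition, which holds whenever both cross gains are below one, the sustainable agreements are exactly the pure subgame perfect outcomes of the game of \cite{BSP}. Some exchange is possible if and only if the product of the discount factors exceeds an explicit number. The converse covers all Nash equilibria under any monitoring (Theorem~\ref{th:all}).
\item If a period may be split into separately scored blocks, every constant agreement that strictly benefits both agents is sustainable at all positive discount factors. We determine the number of blocks needed, up to a boundary case (Theorem~\ref{th:blocks}).
\end{enumerate}

Several ideas are borrowed. Comparing a report with correlated data is the principle of peer prediction \cite{MRZ}. Statistical tests have been used in repeated games since \cite{Radner}; see \cite{CSBDJ} for a recent treatment. Making each player indifferent between rewarding and punishing is the belief-free method of \cite{Piccione,EV,EHO}. The closest construction is that of Matsushima \cite{Mat}, who obtains approximate efficiency at a fixed discount factor in a prisoners' dilemma with almost perfect monitoring. Splitting a trade into shrinking pieces appears in \cite{SL,PS}.

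These belief-free constructions start from finitely many actions and a given signal about them. Here the signal has to be designed, and it must withstand every possible encoder. The main new step is Lemma~\ref{lem:audit}. It shows that an encoder which passes a certain correlation test with probability $p$ must incur a fraction $p$ of the agreed leakage, up to a vanishing error. Because no constant factor is lost, the bound on the discount factors does not deteriorate.

Section~\ref{sec:model} describes the model and the prior results. Section~\ref{sec:audit} introduces the test, and Section~\ref{sec:game} analyses the repeated game. Section~\ref{sec:end} concludes. The longer proofs are in the appendices.

\section{System Model}\label{sec:model}

Throughout, $\{i,j\}=\{1,2\}$ and logarithms are natural. In a block of $n$ samples, agent $j$ observes
\begin{equation}
Y_{j,k}=X_{j,k}+\alpha_jX_{i,k}+Z_{j,k},\qquad k=1,\dots,n,
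\end{equation}
where $\alpha_j>0$. The states $X_{j,k}\sim\mathcal N(0,1)$ and the noises $Z_{j,k}\sim\mathcal N(0,\sigma_j^2)$, with $\sigma_j>0$, are all independent. We drop $k$ for a generic sample. Let $V_j=1+\alpha_j^2+\sigma_j^2$ and $E=\alpha_1+\alpha_2$, and define
\[
\kappa=\frac{E}{\sqrt{V_1V_2}},\qquad
\ell_j=\frac{V_i-\alpha_iE}{V_1V_2-E^2},\qquad
m_j=\frac{\alpha_jV_i-E}{V_1V_2-E^2}.
\]
Here $\kappa\in(0,1)$ is the correlation of $Y_1$ and $Y_2$. The numbers $\ell_j$ and $m_j$ are the coefficients of $Y_j$ in $\E[X_j|Y_1,Y_2]$ and $\E[X_i|Y_1,Y_2]$. We assume that they are nonzero, since otherwise the data of agent $j$ are either free to disclose or useless. Put $\gamma_j=(\ell_j/m_j)^2$.

\subsection{Perfectly observed policies}

Let $D_{\min,j}=\Var(X_j|Y_1,Y_2)>0$ and $D_{\max,j}=\Var(X_j|Y_j)$. A minimum sharing requirement guarantees agent $j$ a distortion $\Db_j\in(D_{\min,j},D_{\max,j}]$. In \cite{BSP}, the action of agent $j$ is the distortion $a\in\mathcal A_j=[D_{\min,i},\Db_i]$ that it delivers to agent $i$. By \cite{SKTP}, the least leakage compatible with $a$ is $-\frac12\log d_j(a)$, where
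\[
d_j(a)=D_{\min,j}+\gamma_j(a-D_{\min,i}).
\]
Up to an additive constant, the stage payoff of agent $j$ in \cite{BSP} is $g_j(a_i)-c_j(a_j)$. The fidelity gain and the leakage cost are
\begin{equation}
g_j(a_i)=\frac{q_j}{2}\log\frac{\Db_j}{a_i},\qquad
c_j(a_j)=\frac12\log\frac{d_j(\Db_i)}{d_j(a_j)},
\end{equation}
where $q_j>0$ is the agent's emphasis on fidelity. We call $(\alpha_j,\sigma_j,\Db_j,q_j)_{j=1,2}$ the \emph{model parameters}. Unless stated otherwise, constants in $O(\cdot)$ depend only on them.

\begin{theorem}[{\cite[Theorem 5]{BSP}}]\label{th:BSP}
Suppose that the game is repeated with discount factors $\rho_j\in(0,1)$ and that past actions are perfectly observed. Let $a_j\in[D_{\min,i},\Db_i)$ satisfy
\begin{equation}\label{eq:BSP}
\rho_j>r_j:=\frac{c_j(a_j)}{g_j(a_i)},\qquad j=1,2.
\end{equation}
Then some subgame perfect equilibrium plays $(a_1,a_2)$ at every stage.
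\end{theorem}

\subsection{Unverifiable messages}

For $\tau\in[0,1]$, let $U_j^\tau=\tau Y_j/\sqrt{V_j}+\sqrt{1-\tau^2}\,N$, with $N$ an independent standard Gaussian. As $\tau$ increases, $\Var(X_i|Y_i,U_j^\tau)$ decreases strictly from $D_{\max,i}$ to $D_{\min,i}$. Let $\tau_j(a)$ be the value at which it equals $a$.

We represent the minimum requirement by a compulsory report $R_j^n$, obtained by passing each sample through this channel with $\tau=\tau_j(\Db_i)$. If $\Db_i=D_{\max,i}$, the report is pure noise and nothing at all is imposed on the sender. Our tests never use the report.

An \emph{encoder} of agent $j$ is any Markov kernel $W$ from $(Y_j^n,R_j^n)$ to a message $M\in\mathbb R^n$. It may quantize, add noise, fabricate, or choose between these after looking at the data. \emph{Silence} is the encoder $M=0$. The distortion delivered and the leakage incurred beyond the minimum are
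\begin{equation}
A_j(W)=\frac1n\sum_{k=1}^n\E\Var(X_{i,k}|Y_i^n,R_j^n,M),\qquad
C_j(W)=\frac1nI(X_j^n;M|Y_i^n,R_j^n).
\end{equation}
The stage payoff is the same function of distortion and leakage as before:
\begin{equation}\label{eq:payoff}
u_j(W_j,W_i)=g_j(A_i(W_i))-C_j(W_j).
\end{equation}
The next lemma is essentially the converse of \cite{SKTP}. It shows in particular that the payoffs are bounded.

\begin{lemma}\label{lem:basic}
Every encoder satisfies $A_j(W)\in\mathcal A_j$ and $c_j(A_j(W))\le C_j(W)\le c_j(D_{\min,i})$.
\end{lemma}

\section{Auditing with Local Measurements}\label{sec:audit}

The receiver cannot see the sender's data, but its own measurements are correlated with them. On $\mathbb R^n$ we use the normalized inner product $\langle x,y\rangle=\frac1n\sum_kx_ky_k$ and its norm $\|\cdot\|$. Put $\widetilde M=M/\|M\|$, with $\widetilde M=(1,\dots,1)$ if $M=0$. For $n\ge3$ let
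\[
\eps_n=\sqrt{(\log n)/n}.
\]
This sequence is decreasing and satisfies $\eps_n\ge n^{-1/2}$.

\begin{definition}
A message $M$ of agent $j$ \emph{passes the audit at level} $a\in\mathcal A_j$ if
\begin{equation}\label{eq:audit}
\big\langle\widetilde M,\,Y_i^n/\sqrt{V_i}\big\rangle\ge\kappa\,\tau_j(a)-4\eps_n .
\end{equation}
When $j$, $a$ and $n$ are understood, $p(W)$ denotes the probability of this event under the encoder $W$.
\end{definition}

\begin{lemma}\label{lem:audit}
The following hold uniformly in $a\in\mathcal A_j$, in $n\ge3$ and in the encoder.
\begin{enumerate}
\item[(i)] Some encoder has $A_j(W)=a$, $C_j(W)=c_j(a)$ and $p(W)\ge1-O(\eps_n)$.
\item[(ii)] Every encoder has $C_j(W)\ge p(W)\,c_j(a)-O(\eps_n)$.
\item[(iii)] Every encoder has $A_j(W)\le a+O(1-p(W)+\eps_n)$.
\end{enumerate}
\end{lemma}

Lemmas~\ref{lem:basic} and \ref{lem:audit} are proved in Appendix~\ref{app:audit}. By (ii), no form of cheating buys passing probability appreciably more cheaply than honest sharing does. By (iii), a message that is likely to pass is useful.

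The encoder in (i) is the Gaussian channel $U_j^{\tau_j(a)}$. It need not be an exact best reply to a reward for passing, since the sender may gain by adding slightly more noise. We therefore let the sender use a true best reply and show that it performs almost as agreed.

\begin{lemma}\label{lem:reply}
Let $a\in\mathcal A_j$, $\eta\in(0,1]$ and $B=c_j(a)+\eta/2$. The maximum
\[
\Phi=\max_W\,[\,B\,p(W)-C_j(W)\,]
\]
is attained, and $\eta/2-O(\eps_n)\le\Phi\le B$. Every maximizer $W^*$ satisfies
\begin{equation}\label{eq:reply}
1-p(W^*)+|A_j(W^*)-a|+|C_j(W^*)-c_j(a)|=O(\eps_n/\eta).
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:reply}.

\section{Repeated Games without Monitoring}\label{sec:game}

\subsection{Strategies, payoffs and belief-free equilibria}

Stage $t=1,2,\dots$ of the \emph{unmonitored game} concerns a fresh, independent block of $n_t$ samples. It has two steps.
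\begin{enumerate}
\item Before the block is measured, the agents simultaneously announce \emph{flags} $b_j^{(t)}\in\{0,1\}$. A flag is free and commits its sender to nothing.
\item Each agent privately chooses an encoder $W_j^{(t)}$. The block is then measured, and the reports and messages are delivered simultaneously.
\end{enumerate}
An agent's private history consists of its own choices and measurements together with the flags, reports and messages. It contains neither states, nor payoffs, nor the other agent's encoders. A strategy selects flags and encoders, possibly at random, as a measurable function of the private history. Write $A_j^{(t)}=A_j(W_j^{(t)})$ and $C_j^{(t)}=C_j(W_j^{(t)})$. Agent $j$ maximizes
\[
v_j=\E\sum_{t\ge1}\omega_{j,t}\big[g_j(A_i^{(t)})-C_j^{(t)}\big],
\]
where the weights $\omega_{j,t}$ are positive and sum to one. The \emph{standard case}, that of \cite{BSP}, has $\omega_{j,t}=(1-\rho_j)\rho_j^{t-1}$ and $n_t=n$.

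Since histories are private, subgame perfection does not ensure that threats are credible. We use a stronger notion, which implies sequential rationality for every system of beliefs.

\begin{definition}[\cite{EHO}]
A strategy profile is a \emph{belief-free equilibrium} if, at every decision point on or off the equilibrium path, each agent's continuation strategy is a best reply to the other's, whatever the other's private history.
\end{definition}

\begin{definition}
An \emph{agreement} is a sequence $(a_1^{(t)},a_2^{(t)})_{t\ge1}$ in $\mathcal A_1\times\mathcal A_2$. It has \emph{margin} $\eta\ge0$ if
\begin{equation}\label{eq:margin}
\sum_{s\ge t}\omega_{j,s}\big[c_j(a_j^{(s)})+\eta\big]\le\sum_{s>t}\omega_{j,s}\,g_j(a_i^{(s)})
\qquad\text{for all } j,t.
\end{equation}
In a family of games indexed by $n$, it is \emph{sustainable} if for all large $n$ there are belief-free equilibria of the unmonitored game with
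\begin{equation}\label{eq:sust}
\sup_{j,t}\E\big[|A_j^{(t)}-a_j^{(t)}|+|C_j^{(t)}-c_j(a_j^{(t)})|\big]\to0\qquad(n\to\infty).
\end{equation}
\end{definition}

Our converses hold for a wider class of games. A \emph{monitored game} is obtained from the unmonitored one by giving the agents, between stages, any additional signals about earlier stages or from a correlation device. The class includes the unmonitored game. We also include the game of \cite{BSP} with mixed strategies, where $(A_j,C_j)=(a_j,c_j(a_j))$ and the action $\Db_i$ plays the role of silence.

\begin{lemma}\label{lem:nash}
In every Nash equilibrium of a monitored game,
\[
\sum_{s\ge t}\omega_{j,s}\,\E C_j^{(s)}\le\sum_{s>t}\omega_{j,s}\,\E g_j(A_i^{(s)})\qquad\text{for all } j,t.
\]
\end{lemma}

\begin{proof}
Let agent $j$ follow its strategy until it has to choose an encoder at stage $t$, and be silent from then on. Its earlier payoffs are unchanged. So is its fidelity gain at stage $t$, because encoders are chosen simultaneously. It pays no further cost, and its later gains are nonnegative. The inequality holds because this deviation is not profitable.
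\end{proof}

In the game of \cite{BSP}, the pure subgame perfect outcomes are exactly the agreements with margin $0$. Lemma~\ref{lem:nash} gives necessity. For sufficiency, punish every deviation by permanent silence, so that \eqref{eq:margin} is the condition for the best deviation to be unprofitable. This is the standard argument of \cite{Abreu}.

\subsection{Enforcing an agreement}

\begin{theorem}\label{th:main}
There is a constant $\Gamma$, depending only on the model parameters, with the following property. Take any weights and any agreement with margin $\eta\in(0,1]$. Suppose that all blocks have at least $n\ge3$ samples, where $\Gamma\eps_n\le\eta^2$. Then the unmonitored game has a belief-free equilibrium such that, at each stage $t$, with probability at least $1-\Gamma\eps_n/\eta^2$,
\[
|A_j^{(t)}-a_j^{(t)}|+|C_j^{(t)}-c_j(a_j^{(t)})|\le\Gamma\eps_n/\eta,\qquad j=1,2.
\]
\end{theorem}

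The proof is in Appendix~\ref{app:main}. An agent shares when its flag is $1$ and is silent when it is $0$. After each stage it either keeps its flag or resets it according to its audit of the other agent. The reset probability makes a passed audit worth slightly more than the agreed leakage. An agent that announces silence receives partial credit, chosen so that both flags are equally good for it. This indifference makes an agent willing to act on an audit that nobody else can see. The partial credit also lets the agents recover from false alarms, so errors do not accumulate over time.

\begin{corollary}\label{cor:BSP}
In the standard case, every constant agreement satisfying \eqref{eq:BSP} is sustainable. The error in \eqref{eq:sust} is $O(\eps_n/\eta^2)$, where $\eta=\min\{1,\min_j[\rho_jg_j(a_i)-c_j(a_j)]\}$.
\end{corollary}

\begin{proof}
For a constant agreement, \eqref{eq:margin} reads $c_j(a_j)+\eta\le\rho_jg_j(a_i)$. Apply Theorem~\ref{th:main} and the bounds of Lemma~\ref{lem:basic}.
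\end{proof}

The limit $n\to\infty$ is already implicit in Theorem~\ref{th:BSP}, whose actions stand for the asymptotic performance of the codes of \cite{SKTP}.

\begin{remark}\label{rem:flag}
As in \cite{BSP}, the payoff \eqref{eq:payoff} charges only leakage about the current block, and our equilibria are exact for this payoff. A flag depends on past audits, so it says something about earlier states. In our equilibria the encoder of a stage is determined by the flag. By the chain rule, the total leakage about the state trajectory therefore exceeds the sum of the stage leakages by at most one bit per block. For the same reason, the receiver knows in equilibrium which estimator to use.
\end{remark}

\subsection{All sustainable agreements under weak coupling}

Theorem~\ref{th:BSP} leaves open whether time-varying or random behaviour can enable an exchange when no constant agreement can. We answer this when the coupling is \emph{weak}, meaning that
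\begin{equation}\label{eq:weak}
\alpha_j^2(\alpha_i^2+\sigma_i^2)<1+\sigma_i^2,\qquad j=1,2.
\end{equation}
This holds whenever $\alpha_1,\alpha_2<1$, as in the repeated-game examples of \cite{BSP}. Define
\[
\theta_j=\gamma_j\Db_i/d_j(\Db_i).
\]
This is the leakage per unit of information delivered, for a small amount of sharing beyond the minimum.

\begin{theorem}\label{th:all}
Consider the standard case and assume \eqref{eq:weak}.
\begin{enumerate}
\item[(a)] An agreement is sustainable if and only if it has margin $0$.
\item[(b)] If $\rho_1\rho_2q_1q_2>\theta_1\theta_2$, some constant agreement with $a_1<\Db_2$ and $a_2<\Db_1$ is sustainable. If $\rho_1\rho_2q_1q_2\le\theta_1\theta_2$, every Nash equilibrium of every monitored game has $A_j^{(t)}=\Db_i$ almost surely for all $j,t$.
\item[(c)] Take any Nash equilibrium of any monitored game. For large $n$, the unmonitored game has a belief-free equilibrium in which, at every stage, each agent's expected fidelity gain differs from the given one by $O(\eps_n^{1/3})$, and its expected leakage exceeds the given one by at most $O(\eps_n^{1/3})$. These constants depend also on $\rho_1,\rho_2$.
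\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:all}. By (b), the possibility of an exchange depends on the discount factors only through their product. By (c), a regulator able to inspect all past encoders and data, but not to impose payments, would add nothing in the limit of long blocks.

\subsection{Impatient agents}

Below the threshold of Theorem~\ref{th:all}(b), only a change of protocol can help. Suppose that each period of $n$ samples is split into $K$ consecutive blocks of lengths $n_1,\dots,n_K$. Each block is a stage, scored by \eqref{eq:payoff} and weighted by its length. Discounting occurs only between periods. Thus block $k$ of period $l$ has weight
\[
(1-\rho_j)\rho_j^{l-1}\,n_k/n .
\]
The standard case is $K=1$. Fix a constant agreement that strictly benefits both agents, that is, $a_j<\Db_i$ and $r_j<1$ for $j=1,2$. Put
\[
o_j=\frac{\rho_j}{1-\rho_j},\qquad F(y)=\min_{j=1,2}\Big\{\frac{y+o_j}{r_j}-o_j\Big\},
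\]
and let $F^K$ be the $K$-fold iterate of $F$. Weak coupling is not assumed here.

\begin{theorem}\label{th:blocks}
If $F^K(0)>1$, the agreement is sustainable with suitable block lengths. If $F^K(0)<1$, then \eqref{eq:sust} fails for all block lengths and all Nash equilibria of monitored games.

With $r=\max(r_1,r_2)$, the first case holds whenever $\min(\rho_1,\rho_2)>r^K$. If $\rho_1=\rho_2=\rho$, the two cases are $\rho>r^K$ and $\rho<r^K$.
\end{theorem}

The proof is in Appendix~\ref{app:blocks}. For $K=1$ the condition $F(0)>1$ is \eqref{eq:BSP}. For larger $K$, early blocks are secured by the rest of the period, and only a short final block relies solely on future periods.

\subsection{Numerical results}

Take $\alpha_j=0.5$, $\sigma_j^2=0.1$, $q_j=5$, $\Db_j=D_{\max,j}$ and a common discount factor $\rho$. Then $D_{\min,j}\approx0.164$, $D_{\max,j}\approx0.259$ and $\theta_j\approx2.176$. With one block per period, some exchange is sustainable if and only if $\rho>\theta_j/q_j\approx0.435$.

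Full disclosure has cost $c_j\approx0.801$ and gain $g_j\approx1.143$, so $r\approx0.701$. It is sustainable without monitoring for $\rho>r$. At $\rho=0.1$ it is sustainable with seven blocks per period but not with six, since $r^7\approx0.083$ and $r^6\approx0.119$.

\section{Concluding Remarks}\label{sec:end}

The physical coupling that makes an agent's data valuable also lets its neighbour check them. With long blocks and one bit of signalling per block, this check replaces perfect observation of past play at no cost in patience.

Several questions remain. We have not determined the optimal rate of convergence in $n$, and the equilibrium encoders are maximizers rather than explicit codes. We do not know whether exact sharing equilibria survive when the leakage of the flags (Remark~\ref{rem:flag}) is also charged. Theorem~\ref{th:all} relies on convexity of the leakage cost, which can fail under strong coupling. Finally, with more than two agents the payoffs no longer separate as in \eqref{eq:payoff}, and a different construction seems necessary.

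\appendices

\section{Proof of Lemmas \ref{lem:basic} and \ref{lem:audit}}\label{app:audit}

Fix the sender $j$. In this appendix and the next, $X_j$, $X_i$ and $R=R_j$ denote whole blocks. Put $Y=Y_j^n/\sqrt{V_j}$ and $Y'=Y_i^n/\sqrt{V_i}$. Then
\begin{equation}\label{eq:Yprime}
Y'=\kappa Y+\sqrt{1-\kappa^2}\,N',
\end{equation}
where $N'$ is a standard Gaussian vector. Since $(R,M)$ is generated from $Y$ with independent randomness, $N'$ is independent of $(Y,R,M)$. We shall also use that a vector $G$ with i.i.d.\ $\mathcal N(0,v)$ entries satisfies
\begin{equation}\label{eq:L1}
\E\big|\|G\|^2-v\big|\le v\sqrt{2/n}.
\end{equation}

By Gaussian regression, $X_j$ is the sum of $\ell_j\sqrt{V_j}\,Y$, a multiple of $Y'$, and a centred residual. The residual has variance $D_{\min,j}$ per sample and is independent of $(Y,Y',R,M)$. The same holds for $X_i$ with $m_j$ and $D_{\min,i}$. An estimator $\hat Y$ based on $(Y',R,M)$ induces estimators $\hat X_j,\hat X_i$, obtained by substituting $\hat Y$ for $Y$ and dropping the residual. For every event $\mathcal E$ determined by $(Y',R,M)$,
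\begin{align}
\E[\ind_{\mathcal E}\|X_j-\hat X_j\|^2]&=\Pr(\mathcal E)D_{\min,j}+\ell_j^2V_j\,\E[\ind_{\mathcal E}\|Y-\hat Y\|^2],\label{eq:Xj}\\
\E\|X_i-\hat X_i\|^2&=D_{\min,i}+m_j^2V_j\,\E\|Y-\hat Y\|^2.\label{eq:Xi}
\end{align}

\emph{Proof of Lemma \ref{lem:basic}.}
The estimator $\hat Y=\E[Y|Y',R,M]$ induces the conditional means of the states. By \eqref{eq:Xi}, $A_j(W)\ge D_{\min,i}$. Ignoring $M$ shows that $A_j(W)\le\Db_i$. By \eqref{eq:Xj} and \eqref{eq:Xi}, the receiver estimates $X_j$ with error $d_j(A_j(W))$. The Gaussian maximum entropy bound gives
\[
h(X_j|Y',R,M)\le\tfrac n2\log\big(2\pi e\,d_j(A_j(W))\big),
\]
whereas $h(X_j|Y',R)=\frac n2\log(2\pi e\,d_j(\Db_i))$. Subtracting gives the lower bound on $C_j$. The upper bound follows from $h(X_j|Y',R,M)\ge h(X_j|Y,Y')=\frac n2\log(2\pi eD_{\min,j})$. \qed

\medskip
For Lemma~\ref{lem:audit}, fix $a$ and put $\tau=\tau_j(a)$. For a single sample, the conditional mean of $Y$ given $U=U_j^\tau$ and $Y'$ is $\beta U+\beta'Y'$, with mean-squared error $\nu$, where
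\[
\beta=\frac{\tau(1-\kappa^2)}{1-\kappa^2\tau^2},\qquad
\beta'=\frac{\kappa(1-\tau^2)}{1-\kappa^2\tau^2},\qquad
\nu=\frac{(1-\tau^2)(1-\kappa^2)}{1-\kappa^2\tau^2}.
\]
All three lie in $[0,1]$. By the definition of $\tau_j(a)$,
\begin{equation}\label{eq:anu}
a=D_{\min,i}+m_j^2V_j\nu,\qquad d_j(a)=D_{\min,j}+\ell_j^2V_j\nu .
\end{equation}

\emph{Proof of (i).}
Let $\bar\tau=\tau_j(\Db_i)\le\tau$. Consider, sample by sample, a Markov chain $Y-U-R$ of jointly Gaussian standard variables with successive correlations $\tau$ and $\bar\tau/\tau$, where $0/0=1$. The pair $(Y,R)$ has its actual law. The sender can therefore draw $U$ from its conditional law given $(Y,R)$ and send $M=U$. Given $U$, the report is independent of the states and measurements. Hence $A_j=a$. The entropy bound above holds with equality, so $C_j=c_j(a)$.

Put $\delta=2\eps_n$. We may assume $\delta\le1/2$, since otherwise the claim on $p$ is trivial. We use the bound $\Pr(|\chi_n^2/n-1|>\delta)\le2e^{-n\delta^2/8}$, valid for $0<\delta<1$ \cite[Example 2.11]{Wain}. Apply it to the squared norms of $U$, $U+Y'$ and $U-Y'$, whose entries have variances $1$, $2+2\kappa\tau$ and $2-2\kappa\tau$. With probability at least $1-6n^{-1/2}$ we obtain
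\[
\big|\|U\|-1\big|\le\delta,\qquad
\langle U,Y'\rangle=\tfrac14\big(\|U+Y'\|^2-\|U-Y'\|^2\big)\ge\kappa\tau-\delta .
\]
Since $|\kappa\tau-2\delta|\le1$, we then have $(\kappa\tau-2\delta)\|U\|\le\kappa\tau-\delta\le\langle U,Y'\rangle$, which is \eqref{eq:audit}.

\emph{An estimate on the passing event.}
Now let $W$ be arbitrary, let $\mathcal E$ be the event \eqref{eq:audit}, and put $p=\Pr(\mathcal E)$. Take $\hat Y=\beta\widetilde M+\beta'Y'$. Using $\|\widetilde M\|=1$ and solving \eqref{eq:Yprime} for $Y$ in the cross term, we get
\[
\|Y-\hat Y\|^2=\|Y-\beta'Y'\|^2+\beta^2-2\beta\Big(\frac1\kappa-\beta'\Big)\langle\widetilde M,Y'\rangle
+\frac{2\beta\sqrt{1-\kappa^2}}{\kappa}\langle\widetilde M,N'\rangle .
\]
Expanding the single-sample error in the same way gives
\[
\nu=\E\|Y-\beta'Y'\|^2+\beta^2-2\beta\Big(\frac1\kappa-\beta'\Big)\kappa\tau .
\]
Since $0\le\beta(1/\kappa-\beta')\le1/\kappa$, on $\mathcal E$ we have
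\[
\|Y-\hat Y\|^2\le\nu+\big|\|Y-\beta'Y'\|^2-\E\|Y-\beta'Y'\|^2\big|+\frac{8\eps_n}{\kappa}+\frac2\kappa\big|\langle\widetilde M,N'\rangle\big| .
\]
The unit vector $\widetilde M$ is independent of $N'$. Hence $\langle\widetilde M,N'\rangle\sim\mathcal N(0,1/n)$ \emph{for every encoder}. Together with \eqref{eq:L1}, this gives
\begin{equation}\label{eq:key}
\E[\ind_{\mathcal E}\|Y-\hat Y\|^2]\le p\nu+O(\eps_n).
\end{equation}

\emph{Proof of (ii).}
Put $d=d_j(a)$, $\bar d=d_j(\Db_i)$ and $\bar X=\E[X_j|Y',R]$. The conditional density $f_0$ of $X_j$ given $(Y',R)$ is $\mathcal N(\bar X,\bar dI)$. Define a density $f_1$, depending on $(Y',R,M)$, to be $\mathcal N(\hat X_j,dI)$ on $\mathcal E$ and $f_0$ off $\mathcal E$. Nonnegativity of the relative entropy between the true posterior and $f_1$ gives the variational bound \cite{BA}
\[
C_j(W)\ge\frac1n\E\log\frac{f_1(X_j)}{f_0(X_j)}
=p\,c_j(a)+\frac{\E[\ind_{\mathcal E}\|X_j-\bar X\|^2]}{2\bar d}-\frac{\E[\ind_{\mathcal E}\|X_j-\hat X_j\|^2]}{2d}.
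\]
The entries of $X_j-\bar X$ are i.i.d.\ $\mathcal N(0,\bar d)$. By \eqref{eq:L1}, the middle term is at least $p/2-O(\eps_n)$. By \eqref{eq:Xj}, \eqref{eq:anu} and \eqref{eq:key}, the last numerator is at most $pd+O(\eps_n)$. Since $d\ge D_{\min,j}>0$, the last fraction is at most $p/2+O(\eps_n)$. This proves (ii).

\emph{Proof of (iii).}
Estimate $Y$ by $\hat Y$ on $\mathcal E$ and by $0$ off $\mathcal E$. By \eqref{eq:key} and \eqref{eq:L1}, the error is at most $\nu+(1-p)+O(\eps_n)$. The claim follows from \eqref{eq:Xi} and \eqref{eq:anu}. \qed

\section{Proof of Lemma \ref{lem:reply}}\label{app:reply}

We first prove existence. Replacing $M$ by $\widetilde M$ preserves $p$ and does not increase $C_j$, so we may restrict messages to the unit sphere. Such encoders correspond to joint laws of $(Y,R,M)$ with a fixed marginal for $(Y,R)$. These laws form a tight and closed set, which is weakly compact by Prokhorov's theorem.

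By \eqref{eq:Yprime}, given $(Y,R,M)$ the audit statistic is Gaussian with mean $\kappa\langle M,Y\rangle$ and variance $(1-\kappa^2)/n>0$. Thus $p$ is the expectation of a bounded continuous function, and is weakly continuous.

The pair $(X_j,Y')$ is a linear function of $Y$ plus Gaussian noise independent of $(Y,R,M)$. The law of $(X_j,Y',R,M)$ therefore depends continuously on the law of $(Y,R,M)$. Relative entropy is jointly lower semicontinuous under weak convergence \cite{Posner}, so
\[
nC_j=I(X_j;Y',R,M)-I(X_j;Y',R)
\]
is lower semicontinuous, the last term being constant. Hence the maximum is attained.

Write $c=c_j(a)$. Clearly $\Phi\le B$. As $B=O(1)$, Lemma~\ref{lem:audit}(i) gives $\Phi\ge\eta/2-O(\eps_n)$. For a maximizer $W^*$, Lemma~\ref{lem:audit}(ii) gives $\Phi\le p(W^*)\eta/2+O(\eps_n)$. Comparing the two bounds yields $1-p(W^*)=O(\eps_n/\eta)$. Parts (ii) and (iii) of that lemma now give
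\[
C_j(W^*)\ge c-O(\eps_n/\eta),\qquad A_j(W^*)\le a+O(\eps_n/\eta).
\]
In the other direction, Lemma~\ref{lem:basic} gives
\[
c_j(A_j(W^*))\le C_j(W^*)\le B-\Phi\le c+O(\eps_n).
\]
On $\mathcal A_j$ we have $d_j\le1$, because $d_j$ is a conditional variance of $X_j$. So $c_j'=-\gamma_j/(2d_j)\le-\gamma_j/2$, and $A_j(W^*)\ge a-O(\eps_n)$. This proves \eqref{eq:reply}. \qed

\section{Proof of Theorem \ref{th:main}}\label{app:main}

\emph{The parameters.}
For each $j$ and $t$, apply Lemma~\ref{lem:reply} with level $a_j^{(t)}$, block length $n_t$ and reward $B_{j,t}=c_j(a_j^{(t)})+\eta/2$. Let $W^*_{j,t}$ be a maximizer and $\Phi_{j,t}$ the maximum. Let $G_{j,t}=g_j(A_i(W^*_{i,t}))$ be the gain that agent $j$ obtains from the other's maximizer. The function $g_j$ is Lipschitz on $\mathcal A_i$, and $\eps_{n_t}\le\eps_n\le\eta^2/\Gamma$. For $\Gamma$ large enough, Lemma~\ref{lem:reply} therefore gives
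\begin{equation}\label{eq:GPhi}
G_{j,t}\ge g_j(a_i^{(t)})-\eta/2,\qquad \Phi_{j,t}\ge\eta/4 .
\end{equation}
Define
\[
\Delta_{j,t}=\sum_{s\ge t}\omega_{j,s}(G_{j,s}-B_{j,s}),\qquad
\mu_{j,t}=\frac{\omega_{j,t}B_{j,t}}{\Delta_{j,t+1}},\qquad
\psi_{j,t}=\frac{\Phi_{j,t}}{B_{j,t}}.
\]
By \eqref{eq:GPhi} and \eqref{eq:margin},
\[
\Delta_{j,t+1}\ge\sum_{s>t}\omega_{j,s}\big[g_j(a_i^{(s)})-c_j(a_j^{(s)})-\eta\big]
\ge\omega_{j,t}\big[c_j(a_j^{(t)})+\eta\big]>\omega_{j,t}B_{j,t}>0 .
\]
Hence $\mu_{j,t}\in(0,1)$. Also $\psi_{j,t}\in[\psi_0,1]$, where $\psi_0=\eta/(4+4\max_jc_j(D_{\min,i}))$.

\emph{The strategies.}
Agent $i$ starts with $b_i^{(1)}=1$. At stage $t$ it uses $W^*_{i,t}$ if the flag it has actually announced is $1$, and it is silent otherwise. After the exchange it gives agent $j$ the private score
\[
S_{j,t}=\begin{cases}
1&\text{if $b_j^{(t)}=1$ and the message of $j$ passes the audit at level $a_j^{(t)}$,}\\
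0&\text{if $b_j^{(t)}=1$ and the message fails,}\\
\psi_{j,t}&\text{if $b_j^{(t)}=0$.}
\end{cases}
\]
Using fresh randomness, it then announces $b_i^{(t+1)}=1$ with probability
\begin{equation}\label{eq:update}
(1-\mu_{j,t})\,b_i^{(t)}+\mu_{j,t}S_{j,t}.
\end{equation}

\emph{Optimality.}
Let agent $i$ follow this strategy, and drop the index $j$ from $\omega,B,G,\Phi,\Delta,\mu,S$. For $b\in\{0,1\}$ put
\[
w_t(b)=\sum_{s\ge t}\omega_s\Phi_s+b\,\Delta_t .
\]
Condition on both private histories up to and including the flags of stage $t$, and on the encoder $W$ chosen by agent $j$. Write $b=b_i^{(t)}$. The block is independent of the past. So the conditional mean of $B_tS_t$ is $B_tp(W)$ if $b_j^{(t)}=1$, and $\Phi_t$ if $b_j^{(t)}=0$. Define
\[
\Lambda_t=\begin{cases}
\Phi_t-[B_tp(W)-C_j(W)]&\text{if } b_j^{(t)}=1,\\
C_j(W)&\text{if } b_j^{(t)}=0.
\end{cases}
\]
Then $\Lambda_t\ge0$ for every encoder. For either flag, $\Lambda_t=0$ if agent $j$ uses the prescribed encoder.

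The stage payoff of agent $j$ is $u^{(t)}=bG_t-C_j(W)$. From the definitions,
\[
\mu_t\Delta_{t+1}=\omega_tB_t,\qquad \omega_tG_t+(1-\mu_t)\Delta_{t+1}=\Delta_t .
\]
With all expectations conditional as above, \eqref{eq:update} gives
\begin{align*}
\E\big[\omega_tu^{(t)}+w_{t+1}(b_i^{(t+1)})\big]
&=b\big[\omega_tG_t+(1-\mu_t)\Delta_{t+1}\big]+\omega_t\big[B_t\E S_t-C_j(W)\big]+\sum_{s>t}\omega_s\Phi_s\\
&=w_t(b)-\omega_t\Lambda_t .
\end{align*}
The payoffs are bounded and $\max_b|w_t(b)|\to0$, so this identity telescopes. Under any continuation strategy of agent $j$, and given any pair of private histories, the expected payoff from stage $t$ on is
\[
\E\,w_t(b_i^{(t)})-\E\sum_{s\ge t}\omega_s\Lambda_s .
\]
This holds both before and after the flags of stage $t$ are announced. The first term does not depend on the continuation strategy, because flags are simultaneous. The subtracted sum is nonnegative, and it vanishes under the prescribed strategy. The profile is therefore a belief-free equilibrium.

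\emph{The outcome.}
Let $f=\sup_{j,t}[1-p(W^*_{j,t})]$, which is $O(\eps_n/\eta)$ by \eqref{eq:reply}. We claim that in equilibrium $\Pr(b_j^{(t)}=0)\le f/\psi_0$ for all $j,t$. This is clear for $t=1$. If it holds at stage $t$ for both agents, then
\[
\E[1-S_{j,t}]\le(1-\psi_0)\Pr(b_j^{(t)}=0)+f\le f/\psi_0 .
\]
By \eqref{eq:update}, $\Pr(b_i^{(t+1)}=0)$ is a convex combination of $\Pr(b_i^{(t)}=0)$ and $\E[1-S_{j,t}]$. The claim follows by induction.

At each stage, both flags therefore equal $1$ with probability at least $1-2f/\psi_0=1-O(\eps_n/\eta^2)$. On that event the encoders are $W^*_{1,t}$ and $W^*_{2,t}$, and \eqref{eq:reply} applies. Enlarging $\Gamma$ completes the proof. \qed

\section{Proof of Theorem \ref{th:all}}\label{app:all}

\emph{Convexity.}
Describe a level $a\in\mathcal A_j$ by $x=\frac12\log(\Db_i/a)$, which ranges over a compact interval starting at $0$. Then $g_i(a)=q_ix$ and $c_j(a)=\phi_j(x)$, where
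\[
\phi_j(x)=-\tfrac12\log\big(1-\theta_j+\theta_je^{-2x}\big),\qquad
\phi_j'(x)=\frac{\theta_j}{\theta_j-(\theta_j-1)e^{2x}} .
\]
We show that $\theta_j>1$. The sign of $\theta_j-1$ is that of $\gamma_ja-d_j(a)$, which does not depend on $a$. Put $P=1+\sigma_i^2$ and $Q=\alpha_i^2+\sigma_i^2$. At $a=D_{\max,i}=Q/V_i$ we have $d_j(a)=\Var(X_j|Y_i)=P/V_i$. Moreover $\gamma_j=(P-\alpha_1\alpha_2)^2/(\alpha_jQ-\alpha_i)^2$. The sign in question is thus that of
\[
(P-\alpha_1\alpha_2)^2Q-(\alpha_jQ-\alpha_i)^2P=\sigma_i^2V_i\,(P-\alpha_j^2Q),
\]
which is positive by \eqref{eq:weak}. Hence $\phi_j$ is strictly convex, with $\phi_j(0)=0$ and $\phi_j'(0)=\theta_j$. In particular, $\zeta_j(x)=\phi_j(x)-\theta_jx$ vanishes at $0$ and is strictly increasing.

In these coordinates, an agreement has margin $0$ exactly when
\begin{equation}\label{eq:z}
z_{j,t}:=\sum_{s\ge t}\rho_j^{s-t}\big[\rho_jq_jx_i^{(s+1)}-\phi_j(x_j^{(s)})\big]\ge0\qquad\text{for all } j,t.
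\end{equation}
Given a Nash equilibrium of a monitored game, define its \emph{mean agreement} by $x_j^{(t)}=\frac12\E\log(\Db_i/A_j^{(t)})$. By Lemma~\ref{lem:basic} and Jensen's inequality,
\begin{equation}\label{eq:mean}
\E g_j(A_i^{(t)})=q_jx_i^{(t)},\qquad \E C_j^{(t)}\ge\phi_j(x_j^{(t)}).
\end{equation}
By Lemma~\ref{lem:nash}, the mean agreement has margin $0$. Letting $n\to\infty$ in the same lemma shows that every sustainable agreement has margin $0$, which is the necessity in (a). For the remaining claims we distinguish two cases.

\emph{The case $\rho_1\rho_2q_1q_2\le\theta_1\theta_2$.}
We show that \eqref{eq:z} forces $x\equiv0$. For every $T$,
\[
\sum_{t=1}^T\big[\rho_jq_jx_i^{(t+1)}-\phi_j(x_j^{(t)})\big]=\sum_{t=1}^T(z_{j,t}-\rho_jz_{j,t+1})\ge-z_{j,T+1}.
\]
The positive numbers $y_1=\theta_2$ and $y_2=\rho_1q_1$ satisfy $y_j\rho_jq_j\le y_i\theta_i$ for both $j$. Multiplying the last inequality by $y_j$ and adding over $j$, we obtain
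\begin{equation}\label{eq:zeta}
\sum_jy_j\sum_{t=1}^T\zeta_j(x_j^{(t)})\le\sum_jy_j\big[\theta_jx_j^{(T+1)}+z_{j,T+1}\big].
\end{equation}
The right side is bounded in $T$. Hence $\zeta_j(x_j^{(t)})\to0$, and so $x_j^{(t)}\to0$ for both $j$. By \eqref{eq:z}, $z_{j,t}\to0$ as well. The right side of \eqref{eq:zeta} therefore tends to zero. All terms on the left are nonnegative, so they all vanish, and $x\equiv0$.

Applying this to a mean agreement gives $A_j^{(t)}=\Db_i$ almost surely, as stated in (b). Unconditional silence is a belief-free equilibrium, so (a) and (c) also hold in this case.

\emph{The case $\rho_1\rho_2q_1q_2>\theta_1\theta_2$.}
Choose positive $x_1^\circ,x_2^\circ$ with
\[
\frac{\theta_2}{\rho_2q_2}<\frac{x_1^\circ}{x_2^\circ}<\frac{\rho_1q_1}{\theta_1}.
\]
Since $\phi_j'(0)=\theta_j$, scaling both down by a common factor gives $\phi_j(x_j^\circ)<\rho_jq_jx_i^\circ$ for both $j$. This constant agreement has some margin $\eta_0\in(0,1]$. It is sustainable by Theorem~\ref{th:main}, which completes (b).

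Let $x$ be any agreement with margin $0$, and put $\lambda=\eps_n^{1/3}$. By convexity, $(1-\lambda)x+\lambda x^\circ$ has margin $\lambda\eta_0$. Its distortions, gains and costs differ from those of $x$ by $O(\lambda)$, uniformly in $t$. For large $n$, Theorem~\ref{th:main} implements it with expected error $O(\eps_n/(\lambda\eta_0)^2)=O(\lambda/\eta_0^2)$ at every stage. This proves the sufficiency in (a). Taking for $x$ the mean agreement of the given equilibrium and using \eqref{eq:mean} proves (c). \qed

\section{Proof of Theorem \ref{th:blocks}}\label{app:blocks}

Write $c_j=c_j(a_j)$ and $g_j=g_j(a_i)$. Let $y_k=(n_k+\dots+n_K)/n$, so that $y_1=1$ and $y_{K+1}=0$. The total weight from block $k$ of period $l$ onwards is $(1-\rho_j)\rho_j^{l-1}(y_k+o_j)$. The agreement thus has margin $\eta$ if and only if
\begin{equation}\label{eq:yk}
(c_j+\eta)(y_k+o_j)\le g_j\,(y_{k+1}+o_j)\qquad\text{for all } j\text{ and all } k\le K.
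\end{equation}
For $\eta=0$ this says $y_k\le F(y_{k+1})$. On $[0,\infty)$, the map $F$ is increasing and concave, and $F(y)>y$.

Suppose that \eqref{eq:sust} holds for some Nash equilibria of monitored games. Pass to a subsequence of $n$ along which all $y_k$ converge. By Lemma~\ref{lem:nash}, the limits satisfy \eqref{eq:yk} with $\eta=0$. Iterating gives $1\le F^K(0)$.

Conversely, suppose that $\lambda=1/F^K(0)<1$, and set $y_k=\lambda F^{K+1-k}(0)$. Then $1=y_1>\dots>y_{K+1}=0$. By concavity,
\[
F(\lambda y)\ge\lambda F(y)+(1-\lambda)F(0)>\lambda F(y),
\]
so $y_k<F(y_{k+1})$ for every $k$. Thus \eqref{eq:yk} holds strictly for some $\eta>0$. It still holds for large $n$ after the $y_k$ are rounded to multiples of $1/n$. All block lengths tend to infinity, so Theorem~\ref{th:main} shows that the agreement is sustainable.

Finally, let $\rho=\min_j\rho_j$ and $o=\rho/(1-\rho)$. Then $F(y)\ge(y+o)/r-o$, with equality if $\rho_1=\rho_2$. Hence $F^K(0)\ge o(r^{-K}-1)$, with equality in the same case. Since $o(r^{-K}-1)-1$ has the sign of $\rho-r^K$, the last two statements follow. \qed

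\end{document}
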